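# Inexact Decomposition and the Bit Complexity of Two-Block Convex Programs at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits two parties must exchange to minimize the sum of their convex functions of $m$ variables. Let $m$ be large and let $\varepsilon\le m^{-c_1}$, where $c_1$ is an absolute constant. For Lipschitz functions on the unit ball, every randomized protocol with accuracy $\varepsilon$ needs $\Omega(m^2\log(1/\varepsilon)/\log m)$ bits. For smooth strongly convex functions whose condition number $\kappa$ lies between an absolute constant and $m^2$, it needs $\Omega(m\sqrt\kappa\log(1/\varepsilon)/\log\kappa)$ bits. Messages, rounds and local computation are unrestricted, and the bounds remain valid as $\varepsilon\to0$ with $m$ fixed. The first bound is tight up to a factor $\log^2m$. The second is attained up to a factor $\log\kappa$ by an inexact decomposition method without proximal terms.

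**Keywords:** Structured variational inequalities; inexact decomposition; communication complexity; information cost; lower bounds

## 1 Introduction

The subject of this paper is the two-block problem

$$\min\ \theta_1(x)+\theta_2(y)\quad\text{subject to}\quad Ax-y=0,\ x\in\mathcal X,\ y\in\mathcal Y, \tag{1}$$

with convex data and $\mathcal Y\subset R^m$. With $f=\partial\theta_1$, $g=\partial\theta_2$ and a multiplier $\lambda$, its optimality condition is the structured variational inequality

$$(x'-x)^T[f(x)-A^T\lambda]\ge0,\quad (y'-y)^T[g(y)+\lambda]\ge0,\quad Ax=y, \tag{2}$$

for all $x'\in\mathcal X$ and $y'\in\mathcal Y$.

Alternating directions methods treat the two blocks of (2) separately. Building on He, Liao and Qian [10], Peng and Wu [15] showed that a correction step makes such a method tolerate arbitrary errors of constant relative size, even with no proximal term in the $y$-subproblem.

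A vector in $R^m$ of known scale can be described to constant relative error with $O(m)$ bits. Their theorem thus suggests that $O(m)$ bits per iteration should suffice, whatever the final accuracy. It also raises a more basic question. Could another method coordinate the blocks much more cheaply, for instance by learning their curvature once and then obtaining each further digit of the solution for $O(m)$ bits?

We show that it cannot, already for $A=I$.

**The model.** Party $i$ knows $\theta_i$. The parties exchange bits according to an arbitrary measurable protocol with public and private coins. The output is a function of the transcript and the public coins, and it must be correct with probability at least $2/3$ on every input. The cost is the largest number of bits exchanged. We consider two classes.

**Class A.** Each $\theta_i$ is convex and 1-Lipschitz on the unit ball of $R^m$. The output must be a point of the ball at which $\theta_1+\theta_2$ is within $\varepsilon$ of its minimum. The least cost is $\mathcal C_A(m,\varepsilon)$.

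**Class B.** Each $\theta_i$ is 1-strongly convex on $R^m$, has a $\kappa$-Lipschitz gradient, and satisfies $\|\nabla\theta_i(0)\|\le1$. The output must be within distance $\varepsilon$ of the minimizer of $\theta_1+\theta_2$. The least cost is $\mathcal C_B(m,\kappa,\varepsilon)$.

Tsitsiklis and Luo [18] introduced this problem. For Lipschitz functions and small $\varepsilon$, they left a gap between $\Omega(m\log(1/\varepsilon))$ and $O(m^2\log^2(1/\varepsilon))$. Ghadiri et al. [7] obtained an upper bound of order $m^2\log m\log(m/\varepsilon)$. Alistarh and Korhonen [1] extended the lower bound to many machines, and noted that their technique gains nothing from large $\kappa$.

Arjevani and Shamir [2] bounded the number of rounds under a linear span assumption, and asked for multi-round bounds without it. Vempala, Wang and Woodruff [19] proved that solving linear systems with $L$-bit entries exactly needs $\Omega(m^2L)$ bits, by counting the possible solutions. In our setting such counting gives only $m\log(1/\varepsilon)$. Query lower bounds, such as [3, 5, 14], do not apply to parties who know their own functions completely.

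**Theorem 1.1** There are absolute constants $c,C,c_1,\kappa_0>0$ with the following property. If $m^2\ge\kappa_0$ and $0<\varepsilon\le m^{-c_1}$, then

$$c\,\frac{m^2}{\log m}\log\frac1\varepsilon\ \le\ \mathcal C_A(m,\varepsilon)\ \le\ C\,m^2\log m\,\log\frac1\varepsilon . \tag{3}$$

If also $\kappa_0\le\kappa\le m^2$, then

$$c\,\frac{m\sqrt\kappa}{\log\kappa}\log\frac1\varepsilon\ \le\ \mathcal C_B(m,\kappa,\varepsilon)\ \le\ C\,m\sqrt\kappa\,\log\frac1\varepsilon . \tag{4}$$

The upper bounds are attained by deterministic protocols.

The main contribution is the pair of lower bounds, which do not level off at $m^2$ bits. For least squares problems with polynomial condition number and short entries, the $m^2$ term is paid only once, for a preconditioner [7]. We therefore construct nonquadratic functions which, near their joint minimizer, look like a new quadratic problem at every magnification.

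Several tools are borrowed. The direct sum and truncation arguments are those of Barak, Braverman, Chen and Rao [4]. Lemma 3.3 adapts density restoration from lifting theorems [9]. Hiding a common element in two random sets comes from set disjointness [16], and nested hard functions go back to Nemirovski and Yudin [14]. The method in Section 2 combines error feedback [17] with the contraction property of reflected resolvents [8].

Section 2 gives this method and the notation for the hard problems. Section 3 bounds the information needed to find one digit of the solution. Section 4 proves the lower bounds, and Section 5 proves the upper bounds. Section 6 concludes.

## 2 The proposed method and some notation

**The rounded decomposition method (for Class B).** Let $\beta=\sqrt\kappa$. Party $i$ keeps a private vector $w_i^k\in R^m$. Both parties know an approximation $\tilde w_i^k$ of it and a radius $\eta_i^k$. Initially $w^0=\tilde w^0=0$ and $\eta_i^0=1$. Put $z^k=(\tilde w_1^k+\tilde w_2^k)/2$ and $\lambda^k=\beta(\tilde w_2^k-\tilde w_1^k)/2$.

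1). The parties solve, respectively,

$$f(\hat x^k)-[\lambda^k-\beta(\hat x^k-z^k)]=0,\qquad g(\hat y^k)+[\lambda^k-\beta(z^k-\hat y^k)]=0 . \tag{5}$$

2). Each party corrects its own component:

$$w^{k+1}=w^k-\tfrac18d^k,\qquad d^k=2(z^k-\hat x^k,\ z^k-\hat y^k). \tag{6}$$

3). Party $i$ forms $v=w_i^{k+1}-\tilde w_i^k$ and finds the least integer $j\ge0$ with $\eta_i^{k+1}:=2^{j-1}\eta_i^k\ge\|v\|$. It rounds each coordinate of $v$ to the nearest multiple of $\eta_i^{k+1}/(2\sqrt m)$, and sends $j$ and the rounded vector. This vector is added to $\tilde w_i^k$ to give $\tilde w_i^{k+1}$.

The method is analysed in Section 5. The rest of this section prepares the lower bounds.

Throughout, $n$ is an integer larger than an absolute constant, and $o(1)$ refers to $n\to\infty$. Entropy $H$ and mutual information $I$ use natural logarithms. A transcript $\Pi$ includes the public coins. We repeatedly use the standard fact that independent inputs remain independent given $\Pi$.

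**The quadratic problem.** Identify $R^{4n}$ with $\mathbb C^n\times\mathbb C^n$, with $\langle x,y\rangle=\mathrm{Re}\,x^*y$. Parties 1 and 2 hold independent Haar distributed unitary $n\times n$ matrices $U$ and $V$. Fix a unit vector $b\in\mathbb C^n$, and put

$$W=VU,\qquad r=1-\frac1n,\qquad \rho=\frac{2\sqrt r}{1+r},\qquad \mu=\frac1{64n^2},$$

$$R_1=\begin{pmatrix}0&U^*\\U&0\end{pmatrix},\qquad R_2=\begin{pmatrix}0&V\\V^*&0\end{pmatrix},\qquad H_i=\tfrac14(I-\rho R_i).$$

Since $1-\rho\ge1/(8n^2)$, we have $2\mu I\preceq H_i\preceq\frac12I$. Define

$$q_1(x)=\tfrac12\langle x,H_1x\rangle,\qquad q_2(x)=\tfrac12\langle x,H_2x\rangle-n^{-3}\langle(b,0),x\rangle .$$

The minimizer $x^\star=(x_1^\star,x_2^\star)$ of $q_1+q_2$ satisfies $\|x^\star\|\le16/n$. Eliminating $x_2^\star$ and using $(U^*+V)(U+V^*)=2I+W+W^*$ gives

$$x_1^\star=\frac{4n-2}{n^3}Gb,\qquad G=(1-r^2)\big[(1+r^2)I-rW-rW^*\big]^{-1}=\sum_{j\in\mathbb Z}r^{|j|}W^j . \tag{7}$$

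We write $F=b^*Gb$.

**Labels and marks.** Let $h=n^{-420}$. A *label* is a pair $\omega=(z,\lambda)$ of points of the lattice $(h/n)\mathbb Z^{4n}$, both of norm at most $1/10$. There are $e^{O(n\log n)}$ labels. A label *fits* party $i$ if

$$\|\nabla q_i(z)-(-1)^{i-1}\lambda\|\le2h. \tag{8}$$

Let $\omega^\star=(z^\star,\lambda^\star)$ be the coordinatewise rounding of $(x^\star,\nabla q_1(x^\star))$. It fits both parties, and $\|z^\star-x^\star\|\le h$.

Party $i$ also holds a set $S_i$ of *marked* labels. The inputs are $X=(U,S_1)$ and $Y=(V,S_2)$. We use three laws.

- Under $\mathsf P$, each label belongs to each $S_i$ with probability $\tau=n^{-50n}$, independently of everything else. Thus $X$ and $Y$ are independent.
- $\mathsf P'$ is $\mathsf P$ conditioned on $\omega^\star\in S_1\cap S_2$, an event of probability $\tau^2$.
- $\mathsf P''$ is $\mathsf P'$ conditioned on *isolation*: no other label in $S_1\cup S_2$ has both components within $n^4h$ of those of $\omega^\star$.

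At most $(2n^5+1)^{8n}\le n^{41n}$ labels are that close, so isolation has $\mathsf P'$-probability $1-o(1)$. Mutual information is at most the relative entropy with respect to any product law. Hence

$$I_{\mathsf P''}(X;Y)\le\log(2/\tau^2)=O(n\log n). \tag{9}$$

## 3 The information needed for one digit

We use the following facts from [13, Chapter I and its Appendix A]. For partitions $\nu$ with at most $n$ rows, the Schur functions $s_\nu(W)$ are the characters of the irreducible polynomial representations. They are orthonormal under Haar measure. For longer partitions they vanish. With $\mathrm{hk}$ denoting hook length,

$$s_\nu(I_n)=\prod_{(i,j)\in\nu}\frac{n+j-i}{\mathrm{hk}(i,j)}. \tag{10}$$

The multiplicity of $\nu$ in $(\Lambda^\ell\mathbb C^n)^{\otimes p}$ is the Kostka number $K_{\nu',(\ell^p)}$, where $\nu'$ is the conjugate partition. This number is at most $s_{\nu'}(I_p)$. Finally,

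$$\mathrm{tr}\,W^j=\sum_{a+l=j,\ a\ge1}(-1)^ls_{(a,1^l)}(W),\qquad s_{(a,1^l)}(W)=\sum_{i=1}^a(-1)^{i-1}\,\mathrm{tr}\,\mathrm{Sym}^{a-i}W\ \mathrm{tr}\,\Lambda^{l+i}W . \tag{11}$$

**Lemma 3.1** Let $p=\lfloor n/1000\rfloor$ and $1\le\ell\le n/100$. If a complex function $\varphi$ satisfies $\mathbb E|\varphi(U)|\le1$ and $|\varphi|\le e^D$, then

$$\big\|\mathbb E[\varphi(U)\Lambda^\ell U]\big\|_F^2\le(2/3)^\ell e^{D/p}. \tag{12}$$

**Proof:** Let $k=\lfloor n/10\rfloor$, and let $P$ be a coordinate projector of rank $k$. Take a matrix $B$ with $B=B\Lambda^\ell P$ and $\|B\|_F=1$, and put $\zeta(U)=\mathrm{tr}(B\Lambda^\ell U)$.

Decompose $(\Lambda^\ell)^{\otimes p}$ orthogonally into irreducible representations $\pi_\nu$, with multiplicities $m_\nu$ and dimensions $d_\nu$. Then $\zeta^p=\sum_\nu\mathrm{tr}(B_\nu\pi_\nu(U))$, where $B_\nu$ is a sum of $m_\nu$ diagonal blocks of $B^{\otimes p}$. By Cauchy–Schwarz, $\sum_\nu\|B_\nu\|_F^2/m_\nu\le1$.

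Only partitions with $\ell p$ boxes and at most $p$ columns occur. If $\nu$ has more than $k$ rows, then $\pi_\nu(P)=0$, and so $B_\nu=0$. Schur orthogonality and (10) now give, with maxima over the remaining $\nu$,

$$\mathbb E|\zeta|^{2p}=\sum_\nu\frac{\|B_\nu\|_F^2}{d_\nu}\le\max_\nu\frac{m_\nu}{d_\nu}\le\max_\nu\prod_{(i,j)\in\nu}\frac{p+i-j}{n+j-i}\le\Big(\frac{p+(k+1)/2}{n-k}\Big)^{\ell p}.$$

The last step is the arithmetic–geometric mean inequality, since the mean row index of the boxes is at most $(k+1)/2$.

Write $\hat\varphi=\mathbb E[\varphi\Lambda^\ell U]$. Hölder's inequality gives $|\mathbb E\varphi\zeta|\le e^{D/(2p)}\|\zeta\|_{2p}$. Taking the supremum over $B$ yields

$$\|(\Lambda^\ell P)\hat\varphi\|_F^2\le e^{D/p}\Big(\frac{p+(k+1)/2}{n-k}\Big)^\ell .$$

The average of the left side over $P$ is $\binom k\ell\binom n\ell^{-1}\|\hat\varphi\|_F^2\ge((k-\ell)/n)^\ell\|\hat\varphi\|_F^2$. Since $0.051/(0.9\cdot0.09)<2/3$, we obtain (12). ∎

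**Lemma 3.2** We have $\mathbb EF^4=O(1)$. There are also absolute constants $c_2,c_3>0$ and a function $\Psi(W)$ such that $\mathbb E|\Psi|^2\le1$, $\mathbb E[F\overline\Psi]\ge c_2$, and

$$\big|\mathbb E[\varphi(U)\chi(V)\Psi(VU)]\big|=o(1) \tag{13}$$

uniformly over functions $0\le\varphi,\chi\le e^{c_3n^2}$ with $\mathbb E\varphi\le1$ and $\mathbb E\chi\le1$.

**Proof:** The law of $W$ is invariant under conjugation. When computing moments of $F$ or its correlation with a class function, we may therefore take $b$ uniform on the sphere and independent of $W$.

Let $t=\mathrm{tr}\,G/n$. Since $0\preceq G\preceq2nI$, we have $\mathrm{tr}\,G^j\le2^{j-1}n^jt$. Thus

$$\mathbb E_bF^4=\frac{\sum_{\varpi\in\mathfrak S_4}\prod_{\text{cycles }\gamma\text{ of }\varpi}\mathrm{tr}\,G^{|\gamma|}}{n(n+1)(n+2)(n+3)}\le192(1+t)^4 .$$

Here $t=1+2\,\mathrm{Re}\,T$, with $T=n^{-1}\sum_{j\ge1}r^j\,\mathrm{tr}\,W^j$. The Haar $L^2$ norm of a symmetric function is at most its Hall norm, in which all Schur functions are orthonormal (compare [6]). Applying this to $T^2$ gives

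$$\mathbb E|T|^4\le2\Big(n^{-2}\sum_jjr^{2j}\Big)^2\le2 .$$

This proves the first assertion.

For a small constant $\alpha\le1/400$, define

$$\Psi=\frac1n\sum_{1\le a\le\alpha n}\ \sum_{n/400\le l\le n/200}(-1)^ls_{(a,1^l)}(W).$$

Orthonormality gives $\mathbb E|\Psi|^2\le1$. The terms of (7) with $j\le0$ are orthogonal to $\Psi$, by invariance under $W\mapsto e^{i\vartheta}W$. So (11) gives

$$\mathbb E[F\overline\Psi]=n^{-2}\sum_{a,l}r^{a+l}\ge\alpha/500=:c_2 .$$

By (11), $n\Psi$ is a signed sum of at most $n^3$ products $\mathrm{tr}\,\mathrm{Sym}^jW\ \mathrm{tr}\,\Lambda^\ell W$, with $j\le\alpha n$ and $n/400\le\ell\le n/100$. The dimension of $\mathrm{Sym}^j\mathbb C^n$ is at most $e^{\alpha'n}$, where $\alpha'\to0$ as $\alpha\to0$.

Expand $\mathrm{tr}(\mathrm{Sym}^jV\,\mathrm{Sym}^jU)$ in matrix entries. These have modulus at most one, so they can be absorbed into $\varphi$ and $\chi$. Apply Cauchy–Schwarz and Lemma 3.1 to the remaining factor $\mathrm{tr}(\Lambda^\ell V\Lambda^\ell U)$. The left side of (13) is then at most

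$$n^2e^{2\alpha'n}(2/3)^{n/400}e^{c_3n^2/p}.$$

This tends to zero if $\alpha$ and $c_3$ are small enough. ∎

**Theorem 3.1** There is an absolute constant $\delta\in(0,1)$ such that, for large $n$, every protocol on the independent inputs $U,V$ with $I(U,V;\Pi)\le\delta n^2$ misses $x^\star$ by more than $n^{-3}$ with probability greater than $\delta$.

**Proof:** Suppose not. By (7), the transcript determines a real number $\hat F$ with $|\hat F-F|\le1/n$, except with probability $\delta$.

Let $\varphi_\Pi$ and $\chi_\Pi$ be the conditional densities of $U$ and $V$. Let $\mathcal G$ be the event that both $\varphi_\Pi(U)$ and $\chi_\Pi(V)$ are at most $e^{c_3n^2}$. The expectations of their logarithms sum to $I(U,V;\Pi)$, and the negative part of each logarithm has expectation at most one. Markov's inequality gives $\Pr(\mathcal G^c)\le\delta/c_3+o(1)$.

Write $[\,\cdot\,]_K$ for clipping to $[-K,K]$, and put $\tilde F=1_{\mathcal G}[\hat F]_K$. Condition on $\Pi$ and apply (13) to the truncated densities. This gives $|\mathbb E\tilde F\overline\Psi|\le K\,o(1)$. Consequently

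$$c_2-K\,o(1)\le\|F-\tilde F\|_2\le\frac{(\mathbb EF^4)^{1/2}}K+\frac1n+2K\Big(\delta+\frac\delta{c_3}+o(1)\Big)^{1/2}.$$

Choosing $K$ large and then $\delta$ small gives a contradiction. ∎

Under $\mathsf P''$ the marks carry information about the solution. We show next that they do not make it easy to find. The following lemma converts an exponentially long private list of candidates into a single approximate solution.

**Lemma 3.3** Under $\mathsf P$, let $\Pi$ be a transcript with $I(V;\Pi)\le n^2$, and put $\gamma=\tau n^{-3}$. Party 2 can append a message $M$, which is a function of $(V,\Pi)$, with $H(M|\Pi)\le I(V;\Pi)$. The pair $(\Pi,M)$ determines a set of *covered* labels with these properties.

(i) For each covered label $(z,\lambda)$, it determines a vector $\hat g(z)$ within $3\sqrt{nh}$ of $\nabla q_2(z)$.

(ii) For all values of $(\Pi,M)$ outside a set of probability $o(1)$, each uncovered label fits party 2 with conditional probability less than $\gamma$.

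The same holds for party 1.

**Proof:** Keep a public list of accepted labels, initially empty. Let $Z\in\mathbb C^{2n\times j}$ have their first components as columns, and let $\Sigma=h^2I+ZZ^*$. Call $(z,\lambda)$ covered if $z^*\Sigma^{-1}z\le1/h$.

Repeat the following while $j<\lfloor n/2\rfloor$ and some uncovered label fits party 2 with current conditional probability at least $\gamma$. Take the first such label. Party 2 announces whether it fits, and the label is accepted if it does.

An accepted label is covered from then on, and a rejected one has conditional probability zero. So the process is finite. Let $M$ be the sequence of answers, and let $j$ now denote the final length of the list.

*Property (i).* By (8), a fitting label determines $R_2z$ within $9h$. Hence there is a public matrix $Q$ with

$$\|R_2Z-Q\|\le9h\sqrt j. \tag{14}$$

For a covered label write $z=Za+e$, with $a=Z^*\Sigma^{-1}z$ and $e=h^2\Sigma^{-1}z$. Then $\|a\|^2+\|e\|^2/h^2=z^*\Sigma^{-1}z\le1/h$. Therefore $\|R_2z-Qa\|\le10\sqrt{nh}$, which gives (i).

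*Cost of the message.* An answer that is positive with probability $u\ge\gamma$ has entropy at most $u\log(e/\gamma)$. Summing over the questions,

$$H(M|\Pi)\le\log(e/\gamma)\,\mathbb Ej\le51\,n\log n\ \mathbb Ej. \tag{15}$$

*Information revealed.* Each acceptance multiplies $\det\Sigma$ by more than $1/h$. Thus $\det(I+Z^*Z/h^2)\ge h^{-j}$. For positive semidefinite matrices, $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$. So the singular values $a_1,\dots,a_j$ of one of the two $n\times j$ halves of $Z$ satisfy

$$\prod_k(1+a_k^2/h^2)\ge h^{-j/2}.$$

By (14), either $V$ or $V^*$, according to the half, maps the $k$th left singular vector into a known ball of radius $nh/a_k$, for every $k$.

Under Haar measure, each of these images, given the earlier ones, is uniform on a unit sphere of real dimension at least $n$. A ball of radius $u\le1$ contains at most a fraction $u^n$ of such a sphere. Given $(\Pi,M)$, the matrix $V$ therefore lies in a set of Haar measure at most

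$$\prod_k\min\Big(1,\frac{nh}{a_k}\Big)^n\le\prod_k\Big(\frac{2n}{\sqrt{1+a_k^2/h^2}}\Big)^n\le(2nh^{1/4})^{nj}\le n^{-102nj}.$$

It follows that

$$102\,n\log n\ \mathbb Ej\le I(V;\Pi,M)\le I(V;\Pi)+H(M|\Pi).$$

Together with (15), this gives $H(M|\Pi)\le51\,n\log n\,\mathbb Ej\le I(V;\Pi)$. In particular $\mathbb Ej=O(n/\log n)$. So the list reaches length $\lfloor n/2\rfloor$ with probability $o(1)$, which proves (ii). ∎

**Theorem 3.2** For large $n$, every protocol that outputs $z^\star$ with $\mathsf P''$-probability at least $1-\delta/10$ satisfies

$$I_{\mathsf P''}(X,Y;\Pi)\ge\delta^2n^2/50 . \tag{16}$$

**Proof:** Suppose (16) fails, and put $B=\delta n^2/5$. We construct a protocol that contradicts Theorem 3.1.

*Step 1: truncation.* Given the public coins and the preceding bits, call the $\mathsf P''$-law of the next bit its reference law. Each party adds up, over its own turns, the relative entropies of its actual next-bit law from the reference law. If the next term would take this sum above $B$, the party uses the reference laws from then on.

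In the original protocol, the two sums have total $\mathsf P''$-expectation $I_{\mathsf P''}(X,Y;\Pi)$, by the chain rule. Thus a switch has probability at most $\delta/10$. The modified protocol errs with $\mathsf P'$-probability at most $\delta/5+o(1)$.

On every input, its transcript has relative entropy at most $2B$ from the reference process. Hence

$$I_{\mathsf P}(X,Y;\Pi)\le2B. \tag{17}$$

From now on we run the modified protocol under $\mathsf P$. The marks can then be regarded as private coins.

*Step 2: removing the common mark.* Define

$$\psi_1(\omega)=\tau^{-1}\mathsf P(\omega\in S_1\mid U,\Pi),\qquad E_1=\{\omega:\psi_1(\omega)<1/2\}.$$

Define $\psi_2$ and $E_2$ in the same way from $S_2$ and $V$.

A Bernoulli law with mean below $\tau/2$ has relative entropy at least $\tau/8$ from the one with mean $\tau$. The marks are independent under $\mathsf P$, so superadditivity of relative entropy gives

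$$\mathbb E|E_i|\le16B/\tau . \tag{18}$$

Let $\mathcal E$ be the event that the output differs from $z^\star$. It is determined by $(U,V,\Pi)$. Since $X$ and $Y$ are independent given $\Pi$,

$$\mathsf P'(\mathcal E)=\mathbb E\big[1_{\mathcal E}\,\psi_1(\omega^\star)\psi_2(\omega^\star)\big].$$

Consequently

$$\mathsf P(\mathcal E,\ \omega^\star\notin E_1\cup E_2)\le4\delta/5+o(1). \tag{19}$$

*Step 3: recovering the solution.* Both parties append their messages from Lemma 3.3. Given the extended transcript, $U$ and $V$ are still independent, and $E_1$ depends only on $U$. The label $\omega^\star$ always fits party 2. So Lemma 3.3(ii), a union bound and (18) give

$$\mathsf P(\omega^\star\in E_1,\ \omega^\star\text{ is not covered for party 2})\le\gamma\,\mathbb E|E_1|+o(1)=o(1). \tag{20}$$

The symmetric estimate also holds.

Party 1 now looks for a label $(z,\lambda)$ that fits it, is covered for party 2, and satisfies $\|\hat g(z)+\lambda\|\le4\sqrt{nh}$. If $\omega^\star$ is covered for party 2, then $\omega^\star$ is such a label. Every such label has $\|\nabla q_1(z)+\nabla q_2(z)\|\le8\sqrt{nh}$, and hence

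$$\|z-x^\star\|\le2\sqrt{nh}/\mu\le n^{-3}.$$

Party 2 makes the symmetric search. If either party finds a label, it announces it with $O(n\log n)$ bits, and its first component is the output. Otherwise the old output is kept.

By (19) and (20), the new output misses $x^\star$ by more than $n^{-3}$ with probability at most $4\delta/5+o(1)<\delta$. By (17) and Lemma 3.3, the information revealed about $(U,V)$ is at most $4B+O(n\log n)\le\delta n^2$. This contradicts Theorem 3.1. ∎

## 4 The lower bounds

We now place arbitrarily many marked problems in the same $4n$ variables. Let $\sigma=h/n^2=n^{-422}$.

**Lemma 4.1** For every $L\ge1$, party 1 can construct $\theta_1$ from $X_1,\dots,X_L$, and party 2 can construct $\theta_2$ from $Y_1,\dots,Y_L$, with the following properties. Each $\theta_i$ is $\mu$-strongly convex on $R^{4n}$, has a $(1+\mu)$-Lipschitz gradient, and satisfies $\|\nabla\theta_i(0)\|\le2$. If, in every pair $(X_j,Y_j)$, the label $\omega_j^\star$ is marked by both parties and isolated, then the minimizer of $\theta_1+\theta_2$ is

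$$x=\sum_{j=1}^L\sigma^{j-1}z_j^\star, \tag{21}$$

and any point within $\sigma^L$ of $x$ determines all the $z_j^\star$.

**Proof:** For convex $\phi$, define

$$\mathcal T\phi(x)=\frac\mu2\|x\|^2+\min_u\Big\{\phi(u)+\frac12\|x-u\|^2\Big\}.$$

This function is $\mu$-strongly convex and has a $(1+\mu)$-Lipschitz gradient. Moreover,

$$\nabla\mathcal T\phi(x)=y\iff J(x,y):=(x-y+\mu x,\ y-\mu x)\in\mathrm{gph}\,\partial\phi . \tag{22}$$

Fix one party and one level. Up to a constant, its quadratic $q$, with Hessian $H$, equals $\mathcal T\phi$ for a quadratic $\phi$ with Hessian

$$K=(H-\mu I)(I-H+\mu I)^{-1}.$$

Here $\mu I\preceq K\preceq I$ and $\nabla\phi(0)=(I+K)\nabla q(0)$. Thus $\phi$ is 2-Lipschitz on the unit ball. Let $\bar\phi$ be its infimal convolution with $2\|\cdot\|$. This function is convex and 2-Lipschitz, and equals $\phi$ on that ball.

For a label $\omega=(z,\lambda)$ that fits party $i$, put $(u_\omega,\xi_\omega)=J(z,(-1)^{i-1}\lambda)$. By (8) and (22),

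$$\|u_\omega\|\le0.21,\qquad\|\xi_\omega\|\le0.11,\qquad\|\xi_\omega-\nabla\phi(u_\omega)\|\le4h. \tag{23}$$

We define convex 2-Lipschitz functions $\Phi_j$ with $\Phi_j(0)=0$ by backward recursion, starting from $\Phi_{L+1}=0$. With the data of level $j$, let

$$\ell_\omega(u)=\phi(u_\omega)+h^2+\langle\xi_\omega,u-u_\omega\rangle+\sigma^2\Phi_{j+1}\Big(\frac{u-u_\omega}\sigma\Big).$$

Let $\Phi_j$ be the maximum of $\bar\phi$ and of the $\ell_\omega$ over all marked fitting labels, minus the value of this maximum at zero. It is again convex and 2-Lipschitz. The party's function is $\theta_i=\mathcal T\Phi_1$, which has the required regularity.

Now suppose that $\omega^\star=\omega_j^\star$ is marked and isolated. With $d=\|u-u_\omega\|$, (23) gives

$$h^2-5hd-\tfrac12d^2\le\ell_\omega(u)-\phi(u)\le h^2+5hd-\tfrac\mu2d^2 .$$

So $\ell_\omega>\phi$ for $d\le\sigma$, and $\ell_\omega<\phi$ for $d\ge n^3h/2$.

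Suppose another marked fitting label had $\|u_\omega-u_{\omega^\star}\|\le n^3h$. Then (23) would give $\|\xi_\omega-\xi_{\omega^\star}\|\le n^3h+8h$. Since $J^{-1}(u,\xi)=(u+\xi,\ \xi+\mu(u+\xi))$, this would violate isolation.

Therefore $\Phi_j$ equals $\ell_{\omega^\star}$, up to a constant, on the ball of radius $\sigma$ about $u_{\omega^\star}$. For $\|u\|<1$ it follows that

$$(u,\xi)\in\mathrm{gph}\,\partial\Phi_{j+1}\ \Longrightarrow\ (u_{\omega^\star},\xi_{\omega^\star})+\sigma(u,\xi)\in\mathrm{gph}\,\partial\Phi_j .$$

Apply this repeatedly, starting from $(0,0)\in\mathrm{gph}\,\partial\Phi_{L+1}$. The first components have norm at most $0.21/(1-\sigma)<1$. Since $J$ is linear, (22) yields

$$\nabla\theta_i\Big(\sum_j\sigma^{j-1}z_j^\star\Big)=(-1)^{i-1}\sum_j\sigma^{j-1}\lambda_j^\star .$$

The two gradients cancel, which proves (21).

Finally, let $\|\hat x-x\|\le\sigma^L$. The vector $\sigma^{1-j}(\hat x-\sum_{k<j}\sigma^{k-1}z_k^\star)$ is within $2\sigma<h/(2n)$ of the lattice point $z_j^\star$. Successive rounding therefore recovers every $z_j^\star$. ∎

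**Theorem 4.1** The lower bound in (4) holds for $\kappa_0\le\kappa\le m^2$ and $\varepsilon\le m^{-500}$.

**Proof:** Set

$$n=\lfloor\sqrt{\kappa/65}\rfloor,\qquad t=\Big\lfloor\frac m{4n}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log(1/(m^3\varepsilon))}{422\log n}\Big\rfloor,\qquad N=tL .$$

Then $n\le m/8$, $t\ge m/(8n)$, and $L=\Omega(\log(1/\varepsilon)/\log n)$. A large $\kappa_0$ makes $n$ large enough for Section 3.

Draw $N$ independent pairs $(X_j,Y_j)$ from $\mathsf P''$. Apply Lemma 4.1 in $t$ disjoint blocks of coordinates, with $L$ pairs in each block. Each party adds its block functions, and uses $\frac\mu2\|\cdot\|^2$ on the remaining coordinates. It then replaces the resulting function $\theta$ by

$$x\mapsto\theta(\Gamma x)/(\mu\Gamma^2),\qquad\Gamma=2\sqrt t/\mu .$$

The new functions belong to Class B, because $(1+\mu)/\mu\le65n^2\le\kappa$.

Take any protocol for Class B and repeat it a constant number of times. Select an output that lies within $2\varepsilon$ of a majority of the outputs. The result is $3\varepsilon$-accurate with probability at least $1-\delta/10$. Since $3\Gamma\varepsilon\le m^3\varepsilon\le\sigma^L$, it then determines all $N$ vectors $z_j^\star$. Let $\Pi$ be the transcript of this repeated protocol, and let $\mathcal C$ be its cost.

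We now use the embedding of [4]. Fix $j$ and treat $(X_j,Y_j)$ as the input. Sample $X_{<j}$ and $Y_{>j}$ publicly. Party 1 privately samples $X_{>j}$ given $Y_{>j}$, and party 2 privately samples $Y_{<j}$ given $X_{<j}$. This gives a protocol for $z_j^\star$ with transcript $\Pi_j=(\Pi,X_{<j},Y_{>j})$.

Independence of the pairs and the chain rule give

$$\sum_jI(X_j;\Pi_j|Y_j)\le\sum_jI(X_j;\Pi|X_{<j},Y_{\le N})=I(X_{\le N};\Pi|Y_{\le N})\le\mathcal C .$$

Likewise $\sum_jI(Y_j;\Pi_j|X_j)\le\mathcal C$. For each $j$ we also have

$$I(X_j,Y_j;\Pi_j)\le I(X_j;Y_j)+I(X_j;\Pi_j|Y_j)+I(Y_j;\Pi_j|X_j).$$

Summing over $j$ and using (9) and Theorem 3.2, we obtain

$$N\delta^2n^2/50\le N\cdot O(n\log n)+2\mathcal C .$$

Thus $\mathcal C=\Omega(tLn^2)=\Omega\big(m\sqrt\kappa\log(1/\varepsilon)/\log\kappa\big)$. ∎

**Corollary 4.1** The lower bound in (3) holds for $m^2\ge\kappa_0$ and $\varepsilon\le m^{-1003}$.

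**Proof:** Take a pair in Class B with $\kappa=m^2$. Its minimizer lies in the unit ball. Dividing both functions by $m^2+1$ gives a pair in Class A. By strong convexity, an $\varepsilon$-optimal point for that pair lies within $\sqrt{(m^2+1)\varepsilon}\le m^{-500}$ of the minimizer. Apply Theorem 4.1. ∎

## 5 Implementation and the upper bounds

**Theorem 5.1** For all $m\ge1$, $\kappa\ge1$ and $\varepsilon\le1/2$, the method of Section 2 solves Class B with $O(m\sqrt\kappa\log(1/\varepsilon))$ bits.

**Proof:** Let $\bar x$ be the minimizer and put $\bar\lambda=f(\bar x)$. Then $\|\bar x\|\le1$. Cocoercivity of $f$ and monotonicity of $g$ give

$$\|\bar\lambda-f(0)\|^2\le-\kappa\langle f(0)+g(0),\bar x\rangle\le2\kappa .$$

By (5) and (6), $d^k=\tilde w^k-\mathcal N\tilde w^k$, where

$$\mathcal N\tilde w=(2\hat x-\tilde w_2,\ 2\hat y-\tilde w_1).$$

The components of $\mathcal N$ are reflected resolvents, with Lipschitz constant $(\beta-1)/(\beta+1)\le\sqrt{1-1/\beta}$; see [8]. Its fixed point is $\bar w=(\bar x-\bar\lambda/\beta,\ \bar x+\bar\lambda/\beta)$. Hence

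$$2\langle d^k,\tilde w^k-\bar w\rangle\ge\|d^k\|^2+\|\tilde w^k-\bar w\|^2/\beta. \tag{24}$$

Let $\eta_k=\|(\eta_1^k,\eta_2^k)\|$. Step 3 ensures $\|w_i^k-\tilde w_i^k\|\le\eta_i^k/4$ and $\eta_i^{k+1}\le\eta_i^k/2+\|d_i^k\|/4$. Therefore

$$\eta_{k+1}^2\le\eta_k^2/2+\|d^k\|^2/8 .$$

Put $E_k=\|w^k-\bar w\|^2+\eta_k^2/4$, so that $E_0\le15$. Expand (6), and use (24) together with $\|d^k\|\eta_k\le\|d^k\|^2/4+\eta_k^2$. This gives

$$E_{k+1}\le E_k-\frac{\eta_k^2}{16}-\frac{\|\tilde w^k-\bar w\|^2}{8\beta}\le\Big(1-\frac1{16\beta}\Big)E_k .$$

The last step uses $E_k\le2\|\tilde w^k-\bar w\|^2+\frac38\eta_k^2$. So the public point $z^k$ is $\varepsilon$-accurate after $k=O(\beta\log(1/\varepsilon))$ iterations.

In step 3, the integer coordinates of the rounded vector have absolute values summing to at most $2.5m$. A unary code with signs sends them in at most $4.5m$ bits. The integers $j$ sent by party $i$ sum to $k+\log_2\eta_i^k\le k+3$, and they too can be sent in unary. The total cost is $O(mk)$. ∎

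The last bound is essentially known [7]. We include a short deterministic version.

**Theorem 5.2** For $m\ge2$ and $\varepsilon\le1/2$, we have $\mathcal C_A(m,\varepsilon)=O(m^2\log m\log(1/\varepsilon))$.

**Proof:** Normalize $\theta_i(0)=0$. The parties keep a public convex body of triples $(x,t_1,t_2)$. Initially it is the unit ball times $[-2,2]^2$.

If its centroid has $t_i<\theta_i(x)$ for some $i$, party $i$ chooses a halfspace through the centroid that contains its epigraph. Otherwise the centroid is recorded, and the halfspace on which $t_1+t_2$ does not increase is chosen.

In isotropic coordinates $v$, the body has radius at most $m+3$ [11]. Write the halfspace as $\langle a,v\rangle\le0$ with $\|a\|=1$. An approximation $\tilde a$ with error at most $1/(10(m+3))$ is sent in $O(m\log m)$ bits. The body is then intersected with $\{\langle\tilde a,v\rangle\le0.1\}$.

This removes no point with $\langle a,v\rangle\le0$, and removes every point with $\langle a,v\rangle>0.2$. Grünbaum's inequality and the bound one on isotropic log-concave densities on the line [12] show that the volume shrinks by a factor at most $1-1/e+0.2<0.84$.

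Let $\bar x$ be a minimizer and put $s=\varepsilon/6$. Consider the triples with $\|x-(1-s)\bar x\|\le s$ and $\theta_i(x)\le t_i\le\theta_i(x)+s$. They have $t_1+t_2$ within $\varepsilon$ of the minimum, and they occupy a fraction $s^{m+2}/16$ of the initial body.

One of them is therefore removed within $O(m\log(1/\varepsilon))$ steps. It can be removed only at a recorded centroid with smaller $t_1+t_2$. So the best recorded centroid is $\varepsilon$-optimal. ∎

Theorem 1.1 follows from Theorem 4.1, Corollary 4.1 and Theorems 5.1 and 5.2, with $c_1=1003$.

## 6 Conclusions

For large $m$ and all $\varepsilon\le m^{-c_1}$, each digit of accuracy in two-party Lipschitz convex minimization costs $m^2$ bits, up to powers of $\log m$. For smooth strongly convex functions with $\kappa_0\le\kappa\le m^2$, each digit costs $m\sqrt\kappa$ bits, up to a factor $\log\kappa$.

In the second class, a fixed penalty, coarse rounding and a correction step attain this cost. Adaptive penalties, learned metrics and unlimited local computation can improve its worst case by at most a factor $O(\log\kappa)$.

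The constants have not been optimized. We have not removed the logarithmic gaps in (3) and (4).

## References

[1] D. Alistarh and J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, NeurIPS (2021), arXiv:2010.08222.

[2] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NIPS (2015), arXiv:1506.01900.

[3] B. Augustino et al., Near-optimal quantum lower bounds for convex optimization via Fourier rank, arXiv:2609.09035 (2026).

[4] B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, SIAM Journal on Computing, 42 (2013), 1327–1363.

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[6] P. Diaconis and M. Shahshahani, On the eigenvalues of random matrices, Journal of Applied Probability, 31A (1994), 49–62.

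[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC (2024), arXiv:2403.19146.

[8] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Transactions on Automatic Control, 62 (2017), 532–544.

[9] M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, FOCS (2017).

[10] B. S. He, L.-Z. Liao and M. J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, Journal of Computational Mathematics, 24 (2006), 693–710.

[11] R. Kannan, L. Lovász and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, Discrete and Computational Geometry, 13 (1995), 541–559.

[12] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms, 30 (2007), 307–358.

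[13] I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995.

[14] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] Z. Peng and D. Wu, An inexact proximal alternating directions method for structured variational inequalities, Proceedings of IMECS 2010, Vol. III.

[16] A. A. Razborov, On the distributional complexity of disjointness, Theoretical Computer Science, 106 (1992), 385–390.

[17] S. U. Stich and S. P. Karimireddy, The error-feedback framework: SGD with delayed gradients, Journal of Machine Learning Research, 21 (2020).

[18] J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, Journal of Complexity, 3 (1987), 231–243.

[19] S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, SODA (2020), arXiv:1906.05832.
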